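# Optimal Decoding of Equal-Weight Cyclic Gradient Codes for Byzantine-Robust Distributed Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how accurately the global gradient can be recovered from one iteration of cyclic gradient coding-based distributed training (LAD). In LAD, each of $N$ devices averages $d$ consecutive gradients of a randomly shuffled dataset, and the server aggregates the messages without using the task indices that it assigned. Suppose that the data heterogeneity is at most a known $\beta^2$, and that a fraction $\alpha$ of the devices, bounded away from $1/2$ and chosen independently of the current assignment, is Byzantine. For $13\le d\le \alpha N/13$, we prove that the minimax mean squared error is $\Theta(\alpha^3\beta^2/d^2)$ in every dimension, whereas it is $\Theta(\alpha\beta^2/d)$ for rules that ignore the task indices. The optimal order is attained by a new method, **m**ultiscale **i**ndex-aware **d**ecoding (MID), which changes only the server. The lower bound holds for all decoders. We also derive the resulting solution error for smooth non-convex training, and extend MID to random sparsification with a shared mask.

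## I. Introduction

Distributed training (DT) divides the computation of a gradient among many devices. Some of them may be Byzantine and send arbitrary messages. Robust aggregation rules limit their influence [2], [3], but under data heterogeneity an error of order $\alpha\beta^2$ remains [4]. Here, $\alpha$ is the Byzantine fraction and $\beta^2$ measures the heterogeneity. Exact gradient codes remove this error, at a computational load proportional to the number of Byzantine devices [5].

Li, Allouah, Guerraoui, Skoglund and Xiao [1] proposed LAD as an intermediate solution. In each iteration, the server arranges the data subsets on a circle in random order and gives each device a window of $d$ consecutive subsets. The device returns the average gradient over its window. These averages have variance at most $\beta^2/d$, which makes robust aggregation more accurate.

However, the aggregation step in LAD makes no use of the circle. The server knows which window belongs to which device, and two neighboring windows share all but one of their subsets. Their honest messages are therefore within about $\beta/d$ of each other, compared with $\beta/\sqrt d$ for a typical pair. This raises a natural question: *how much accuracy does the server lose by discarding the task indices, and what is the best that can be done with the very same messages?*

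**Contributions.** We answer this question up to constant factors when $\alpha$ is bounded away from $1/2$ and $13\le d\le\alpha N/13$. As in the analysis of [1], the Byzantine set is independent of the current random assignment, while the Byzantine messages may depend on everything. First, we propose MID, which uses the task indices and the values of $\alpha$ and $\beta$ to reach a mean squared error of $O(\alpha^3\beta^2/d^2)$. This improves on every rule that ignores the task indices by a factor of order $d/\alpha^2$. Second, we prove that no decoder of a single iteration does better. Third, when also $d\ln(4d)\le\alpha N$, we show that the minimax error without the data shuffle is $\Theta(\alpha^2\beta^2/d^2)$, so that the shuffle is worth one factor of $\alpha$. Finally, we bound the solution error of training with MID, with and without shared-mask sparsification.

## II. Related Work

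### A. Byzantine-Robust DT

**Robust aggregation rules.** In [3], a rule is called $\kappa$-robust if its squared distance from the honest mean is at most $\kappa$ times the empirical variance of the honest inputs. The optimal order $\kappa=O(\alpha)$ is attained there for $\alpha$ bounded away from $1/2$. In [4], a matching lower bound on the training error is given for systems without redundancy.

**Gradient coding.** In [5], exact recovery under $b$ Byzantine devices is achieved with load $2b+1$. In [6] and [7], interaction and computation at the server reduce the load to $b+1$. In DETOX [8], random groups of devices repeat the same task, and a majority vote fails with probability exponentially small in the load. In [9] and [1], robust aggregation rules are applied directly to coded gradients. To our knowledge, [1] contains the best previous guarantee for the code studied here, and no lower bound for it was known.

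### B. Cyclic Codes for Stragglers

Cyclic task assignments originate in [10], and their approximate decoding under shuffling is studied in [11]. In [12], the equal-weight cyclic code is used for exact recovery from stragglers, based on the fact that windows spaced $d$ apart tile the circle when $d$ divides $N$. We also combine windows spaced $d$ apart. In our regime, however, a complete tiling typically contains many corrupted messages at unknown positions.

### C. Robust Estimation

We use the median of Nemirovski and Yudin in the form given in [13]. Medians at several scales appear in robust wavelet analysis [14], and clipping around an earlier estimate appears in [15]. Our lower bounds follow the two-point method for contamination models [16], and the instance in Theorem 3(a) adapts that of [4]. The main difficulty in Theorem 2 is that the messages overlap, while both candidate datasets must look randomly shuffled.

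## III. Problem Model

### A. DT Systems

The goal is to minimize $F(\mathbf x)=\sum_k f_k(\mathbf x)$ over $\mathbf x\in\mathbb R^Q$, where $f_k$ is the loss on the $k$-th of $N$ subsets. Subsets, devices and tasks are indexed by $\mathbb Z_N=\{0,\dots,N-1\}$, with addition modulo $N$. We fix one iteration and omit its index.

Following [1], the server draws two independent uniform permutations: the data shuffle $\mathbf p$, and the assignment $\mathcal T$ of tasks to devices. Let
$$\mathbf a_k=\nabla f_{p_k}(\mathbf x),\qquad \boldsymbol\mu=\frac1N\sum_k\mathbf a_k=\frac1N\nabla F(\mathbf x).$$
Task $i$ is to compute
$$\mathbf g_i=(\mathbf S\mathbf a)_i\triangleq\frac1d\sum_{k=0}^{d-1}\mathbf a_{i+k}.\tag{1}$$
The heterogeneity is bounded by
$$\frac1N\sum_k\|\mathbf a_k-\boldsymbol\mu\|^2\le\beta^2.\tag{2}$$

### B. Byzantine Attacks

There are $b=\alpha N$ Byzantine devices, where $0<\alpha<1/2$. They are chosen before $(\mathbf p,\mathcal T)$ is drawn. Hence their tasks form a uniform $b$-subset of $\mathbb Z_N$, independent of $\mathbf p$, as in Lemma 1 of [1].

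Let $\mathbf y_i$ be the message of the device that holds task $i$. If this device is honest, then $\mathbf y_i=\mathbf g_i$. Otherwise, $\mathbf y_i$ is produced by an *attack*, which is any randomized function of the gradients and both permutations. In particular, a Byzantine device may act honestly.

### C. Objective

An *instance* consists of gradients satisfying (2), a Byzantine set and an attack. A *decoder* computes an estimate $\hat{\mathbf g}$ from the received messages, $\mathbf p$, $\mathcal T$ and the parameters $N,b,d,\beta$. It may be randomized. We want to determine
$$R^*=\inf_{\text{decoders}}\ \sup_{\text{instances}}\ \mathbb E\|\hat{\mathbf g}-\boldsymbol\mu\|^2 .$$
A decoder is *index-blind* if it sees the messages labeled by device and does not use $\mathcal T$. All aggregation rules used in LAD are index-blind. We write $R_{\rm blind}$ for the minimax error of these decoders, and $R_{\rm fix}$ for the minimax error of all decoders when $\mathbf p$ is fixed to the identity. Throughout, $c$ and $C$ denote positive absolute constants.

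## IV. Proposed Method without Compressed Communication

In this section, we introduce MID for $13\le d\le b$. The devices operate exactly as in LAD. The server uses the following two operations.

**Definition 1 (Median and clipping).** Given $w$ vectors, consider around each of them the smallest closed ball that contains more than $w/2$ of the vectors. Then $\operatorname{med}$ returns the center of a smallest such ball. For $\tau>0$, $\operatorname{clip}_\tau$ is the projection onto the ball of radius $\tau$ around the origin.

If more than half of the inputs lie within distance $r$ of a point $\mathbf z$, then
$$\|\operatorname{med}-\mathbf z\|\le3r.\tag{3}$$
Indeed, the selected ball has radius at most $2r$, and any two majorities intersect.

Let $K$ be the smallest integer with $13\cdot2^K\ge N$, and let $M$ be the largest integer with $2^M\le\max\{1,1/(4\alpha)\}$. MID runs through the stages $s=-K,\dots,M$. Each stage has a linear filter $\mathbf P_s$ and, for each task $i$, a block $I_s(i)$ of $w_s$ consecutive tasks that contains $i$. The parameters are as follows.

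| | $s\le0$ | $s\ge1$ |
|---|---|---|
| Block length $w_s$ | $\min\{13\cdot2^{-s},N\}$ | $13$ |
| First task of $I_s(i)$ | $2^{-s}\lfloor2^si\rfloor$ | $i$ |
| Smoothing width $m_s$ | $1$ | $2^s$ |
| $(\mathbf P_s\mathbf z)_i$ | $\mathbf z_i$ | $\frac14(\mathbf z_i+2\mathbf z_{i+m_{s-1}d}+\mathbf z_{i+2m_{s-1}d})$ |
| $\eta_s$ | $(4\alpha(1-\alpha))^{w_s/2}$ | $(6\alpha m_s)^7$ |

The clipping radii are
$$\tau_s=25\,\sigma_s\,\eta_s^{-1/4},\qquad\text{where}\quad\sigma_s=\frac{w_s\beta}{d\,m_s^{3/2}}.\tag{4}$$

**Algorithm 1: MID**

**Input:** The messages $\mathbf y_0,\dots,\mathbf y_{N-1}$, ordered by task.

1. Set $\mathbf y^{-K}=\mathbf y$, and $\mathbf y^s=\mathbf P_s\mathbf y^{s-1}$ for $s=-K+1,\dots,M$.
2. For all $s$ and $i$, compute $\mathbf u^s_i=\operatorname{med}\{\mathbf y^s_j:j\in I_s(i)\}$.
3. For $s>-K$, form the corrections $\mathbf r^s=\mathbf u^s-\mathbf P_s\mathbf u^{s-1}$.
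4. **Return**
$$\hat{\mathbf g}=\frac1N\sum_i\Big(\mathbf u_i^{-K}+\sum_{s=-K+1}^M\operatorname{clip}_{\tau_s}(\mathbf r^s_i)\Big).\tag{5}$$

The model is then updated as $\mathbf x^{t+1}=\mathbf x^t-\gamma\hat{\mathbf g}^t$. A stage $s\le0$ has at most $\lceil2^sN\rceil$ different blocks, so decoding takes $O(N^2Q)$ operations. This is the cost of computing all pairwise distances between the messages.

**Remark 1.** The stages $s\le0$ compare each message with ever closer neighbors, whose honest values differ by about $\beta/d$. The stages $s\ge1$ merge about $2m_s$ disjoint windows with triangular weights. Because of the shuffle, neighboring merged values differ by only about $\beta/(dm_s^{3/2})$. Merging stops at $m_s\approx1/\alpha$, beyond which most merged values would be corrupted. This is the origin of the rate $\alpha^3\beta^2/d^2$.

## V. Proposed Method with Compressed Communication

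In this section, we describe the compressed variant, Com-MID. In each iteration, the server also draws a uniform set of $\hat Q$ coordinates, independently of everything else, and broadcasts it. Each honest device sends only these coordinates of its coded vector. The server runs Algorithm 1 in dimension $\hat Q$, fills the other coordinates with zeros, and multiplies the result by $1+\delta\triangleq Q/\hat Q$.

The number of values sent is the same as in Com-LAD [1] with random sparsification. The difference is that all devices share one mask, which keeps neighboring messages close. MID is the case $\delta=0$.

## VI. Error and Convergence Analysis

In this section, we first determine the decoding error and then analyze convergence. The following assumptions, also made in [1], are needed only for the latter.

**Assumption 1.** The function $F$ is $L$-smooth.

**Assumption 2.** The bound (2) holds at every $\mathbf x$.

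**Assumption 3.** There is a constant $F^*$ such that $F(\mathbf x)\ge F^*$ for all $\mathbf x$.

We begin with four lemmas. The first two concern MID and assume $13\le d\le b$. Let $\mathbf z^s$ be the value that $\mathbf y^s$ would take if all devices were honest.

**Lemma 1.** The average of $\mathbf z^s_i$ over $i$ is $\boldsymbol\mu$. The quantity $\mathcal E_s=\frac1N\sum_i\|\mathbf z^s_{i+1}-\mathbf z^s_i\|^2$ satisfies
$$\mathcal E_s\le\frac{4\beta^2}{d^2m_s^2}\ \text{ for every }\mathbf p,\qquad\big(\mathbb E\,\mathcal E_s^2\big)^{1/2}\le\frac{17\beta^2}{d^2m_s^3}\ \text{ for uniform }\mathbf p.$$

*Proof.* See Appendix A.

Call $\mathbf y^s_j$ *clean* if none of the tasks $j+ld$, $0\le l\le2m_s-2$, is Byzantine. In that case, $\mathbf y^s_j=\mathbf z^s_j$. Call a block of stage $s$ *bad* if at most half of its entries are clean.

**Lemma 2.** No block of stage $-K$ is bad. A given block of stage $s$ is bad with probability at most $(4\alpha(1-\alpha))^{w_s/2}$ if $s\le0$, and at most $(6\alpha m_s)^7$ if $s\ge0$.

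*Proof.* See Appendix B.

The next two lemmas are used for the lower bounds.

**Lemma 3.** Let $\mathbf a,\mathbf a'\in\mathbb R^N$ and $A,A'\subseteq\mathbb Z_N$ be jointly distributed, each with a permutation-invariant law. Let $\mathbf a$ be independent of $A$, and $\mathbf a'$ independent of $A'$. Suppose that, with probability at least $1/2$, all of the following hold:

1. $|A|,|A'|\le b$, and both $\mathbf a$ and $\mathbf a'$ satisfy (2) around their own averages;
2. the averages of $\mathbf a$ and $\mathbf a'$ differ by a given $\Delta>0$;
3. $\mathbf{Sa}$ and $\mathbf{Sa}'$ agree outside $A\cup A'$.

Then every decoder has an instance on which $\Pr(\|\hat{\mathbf g}-\boldsymbol\mu\|\ge\Delta/2)\ge1/4$. If $\mathbf p$ is fixed, the laws of $\mathbf a$ and $\mathbf a'$ need not be permutation-invariant.

*Proof.* See Appendix C.

For $0<\rho<1$, let $\pi_\rho$ be the law of a variable that is zero with probability $1-\rho$ and otherwise has density $\psi(x)=\frac12(1+|x|)^{-2}$.

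**Lemma 4.** Let $n\le1/\rho$, and let $\mathbf v_0=\mathbf 0,\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^N$ satisfy $\|\mathbf v_j-\mathbf v_k\|^2\le\rho|j-k|$. Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\omega_1,\dots,\omega_n\sim\pi_\rho$ be independent. Then the density $\bar\varphi$ of $\boldsymbol\xi+\sum_j\omega_j\mathbf v_j$ satisfies
$$|\langle\mathbf v_j,\nabla\ln\bar\varphi(\mathbf y)\rangle|\le84\qquad\text{for all }j\text{ and all }\mathbf y\in\mathbb R^N.$$

*Proof.* See Appendix D.

For the Gaussian density alone, this derivative is unbounded. Lemma 4 shows that a bounded expected number of heavy-tailed terms makes it uniformly bounded. This is why the lower bound below loses no logarithmic factor. We now state the main theorems.

**Theorem 1 (Decoding error of MID).** Let $13\le d\le b$. On every instance, MID satisfies
$$\mathbb E\|\hat{\mathbf g}-\boldsymbol\mu\|^2\le\varepsilon_{\rm MID}\triangleq\frac{C}{(1-2\alpha)^4}\cdot\frac{\alpha^3\beta^2}{d^2}.\tag{6}$$
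If $\mathbf p$ is fixed and $m_s^{3/2}$ is replaced by $m_s$ in (4), the bound holds with $\alpha^2$ in place of $\alpha^3$.

*Proof.* See Appendix E.

**Theorem 2 (Lower bound for all decoders).** Let $1\le d\le b/13$. Every decoder has an instance on which
$$\Pr\Big(\|\hat{\mathbf g}-\boldsymbol\mu\|^2\ge c\,\frac{\alpha^3\beta^2}{d^2}\Big)\ge\frac14 .$$

*Proof.* See Appendix F.

**Theorem 3 (Lower bounds without the indices or the shuffle).**

(a) If $1\le d\le b$, then $R_{\rm blind}\ge\alpha\beta^2/(8d)$. For $d=1$, this bound also holds for $R^*$.

(b) If $d\ln(4d)\le b$, then $R_{\rm fix}\ge\alpha^2\beta^2/(512d^2)$.

*Proof.* See Appendix G.

**Corollary 1.** Let $\alpha\le\alpha_0<1/2$ and $13\le d\le b/13$. With constants that depend only on $\alpha_0$,
$$R_{\rm blind}=\Theta\Big(\frac{\alpha\beta^2}{d}\Big),\qquad R^*=\Theta\Big(\frac{\alpha^3\beta^2}{d^2}\Big).$$
If also $d\ln(4d)\le b$, then $R_{\rm fix}=\Theta(\alpha^2\beta^2/d^2)$.

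*Proof.* Only the upper bound on $R_{\rm blind}$ remains. By Lemma 2 of [1], $\mathbb E\|\mathbf g_i-\boldsymbol\mu\|^2\le\beta^2/d$. The vectors $\mathbf g_i-\boldsymbol\mu$ sum to zero, so the honest mean has mean squared error at most $(b/(N-b))^2\beta^2/d$. A $\kappa$-robust rule therefore has error at most $2(\kappa+4\alpha^2)\beta^2/d$, and $\kappa=O(\alpha)$ is attained in [3]. ∎

**Theorem 4 (Convergence of MID and Com-MID).** Let Assumptions 1–3 hold, let $13\le d\le b$, and let $0<\gamma\le N/(4L(1+\delta))$. In each iteration, let the Byzantine set depend arbitrarily on the past but not on the current random draws. Then
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf x^t)\|^2\le\frac{4N(F(\mathbf x^0)-F^*)}{\gamma T}+3N^2(1+\delta)^2\varepsilon_{\rm MID}.\tag{7}$$

*Proof.* See Appendix H.

The factor $N^2$ in (7) appears because $F$ is a sum rather than an average. After dividing by $N^2$, the error term in Theorem 2 of [1] is of order at least $\beta^2\sqrt{\kappa/(\alpha d)}$. For an optimal aggregation rule, this is $\beta^2/\sqrt d$. With the same messages, (7) gives $O(\alpha^3\beta^2/d^2)$ for $\alpha$ bounded away from $1/2$.

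**Remark 2.** Theorem 2 also bears on the choice of the code. The cyclic task matrix minimizes the quantity in Lemma 1 of [1], but so does every matrix whose row and column sums all equal $d$. When $d$ divides $N$, this includes the repetition matrix of [8]. For that matrix, majority voting returns $\boldsymbol\mu$ exactly, except with probability at most $(N/d)(4\alpha(1-\alpha))^{d/2}$. Theorem 2 shows that no decoder can give the cyclic code such exponential decay. Thus, MID is optimal for the messages of LAD, but a designer who is free to change the code can do better with repetition.

**Remark 3.** Our lower bounds concern a single iteration, and do not apply to servers that pool messages over time. Some lower limit on $d$ in Theorem 1 is necessary by Theorem 3(a), but we do not claim that $13$ is the smallest. The constants are not optimized, and we make no claim about numerical gains in small systems.

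## VII. Conclusions

This paper determined how accurately one iteration of LAD can be decoded when the Byzantine set is independent of the current assignment. For $\alpha$ bounded away from $1/2$ and $13\le d\le\alpha N/13$, the minimax error is of order $\alpha^3\beta^2/d^2$, and MID attains it with $O(N^2Q)$ operations. Discarding the task indices costs a factor of order $d/\alpha^2$. The dependence on $\alpha$ for $2\le d\le12$, and optimal decoding without knowledge of $\beta$, remain open.

## Appendix A: Proof of Lemma 1

Both $\mathbf S$ and $\mathbf P_s$ preserve averages, which gives the first claim.

Write $m=m_s$. Either $m=1$ or $m\le1/(4\alpha)$, so $d\le b$ implies
$$(2m-1)d<N/2.\tag{8}$$
Let $\mathbf X$ be the shift $(\mathbf{Xz})_i=\mathbf z_{i+d}$. For $s\ge1$, we have $\mathbf P_s=\frac14(\mathbf I+\mathbf X^{m_{s-1}})^2$. Hence, for every $s$,
$$\mathbf z^s=m^{-2}(\mathbf I+\mathbf X+\dots+\mathbf X^{m-1})^2\mathbf g .$$
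Let $\mathbf c_k=\mathbf a_k-\boldsymbol\mu$. By (1), $\mathbf g_{i+1}-\mathbf g_i=d^{-1}((\mathbf X-\mathbf I)\mathbf c)_i$. Since $(\mathbf X-\mathbf I)(\mathbf I+\dots+\mathbf X^{m-1})=\mathbf X^m-\mathbf I$, we obtain
$$\mathbf z^s_{i+1}-\mathbf z^s_i=\frac1{dm^2}\sum_{l=0}^{2m-1}\epsilon_l\,\mathbf c_{i+ld},\tag{9}$$
where $\epsilon_l=-1$ for $l<m$ and $\epsilon_l=1$ otherwise. The Cauchy–Schwarz inequality and (2) give $\mathcal E_s\le4\beta^2/(d^2m^2)$.

For the second bound, expanding the squares in (9) yields
$$Nd^2m^4\mathcal E_s=2m\sum_k\|\mathbf c_k\|^2+Y,\qquad Y=\sum_{k\ne k'}W_{kk'}\langle\mathbf c_k,\mathbf c_{k'}\rangle .$$
Here, $W_{k,k+rd}=\sum_l\epsilon_l\epsilon_{l+r}$ for $0<|r|<2m$, the sum being over $0\le l,l+r<2m$, and all other entries are zero. The offsets $rd$ are distinct by (8). The matrix $W$ is symmetric. Each of its rows sums to $(\sum_l\epsilon_l)^2-2m=-2m$ and has fewer than $4m$ nonzero entries, each of size at most $2m$.

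Define the following sums, each over tuples of distinct indices:
$$\Sigma_2=\sum W_{ij}^2,\qquad\Sigma_3=\sum W_{ij}W_{ik},\qquad\Sigma_4=\sum W_{ij}W_{kl}.$$
Since $2m\le N$, we have $\Sigma_2\le16m^3N\le8m^2N^2$. The row sums give
$$\Sigma_3=4m^2N-\Sigma_2,\qquad\Sigma_4=4m^2N^2-2\Sigma_2-4\Sigma_3 .$$
Thus, $|\Sigma_3|\le8m^2N^2$ and $|\Sigma_4|\le52m^2N^2$.

Let $G_{ij}=\langle\mathbf c_i,\mathbf c_j\rangle$. For uniform $\mathbf p$, the sequence $\mathbf c$ is exchangeable, so
$$\mathbb EY^2=2\Sigma_2\,\mathbb EG_{01}^2+4\Sigma_3\,\mathbb E[G_{01}G_{02}]+\Sigma_4\,\mathbb E[G_{01}G_{23}].$$
By Cauchy–Schwarz, each of the three expectations is in absolute value at most
$$\mathbb EG_{01}^2\le\frac{(N\beta^2)^2}{N(N-1)}\le2\beta^4 .$$
Hence $\mathbb EY^2\le200m^2N^2\beta^4$. The claim follows because $2+\sqrt{200}<17$. ∎

## Appendix B: Proof of Lemma 2

A block of stage $-K$ contains all tasks, and $b<N/2$.

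For $s\le0$, the number of entries in a block that are not clean is hypergeometric with mean $\alpha w_s$. The Chernoff bound holds for sampling without replacement [17, Theorems 1 and 4]. It bounds the probability that this number reaches $w_s/2$ by
$$e^{-w_s\mathrm{KL}(1/2\,\|\,\alpha)}=(4\alpha(1-\alpha))^{w_s/2}.$$

For $s\ge0$, the $13$ entries of a block depend on disjoint sets of tasks, because of $d\ge13$ and (8). Each set has fewer than $2m_s$ elements. If the block is bad, seven of these sets contain a Byzantine task. Any seven distinct tasks are all Byzantine with probability at most $\alpha^7$. The union bound gives $\binom{13}7(2m_s\alpha)^7\le(6\alpha m_s)^7$. ∎

## Appendix C: Proof of Lemma 3

We place scalar gradients in the first coordinate of $\mathbb R^Q$. Let $\mathcal G$ be the event in the lemma. Let $\mathbf y$ equal $\mathbf{Sa}'$ on $A$ and $\mathbf{Sa}$ elsewhere. On $\mathcal G$, the vector $\mathbf y$ agrees with $\mathbf{Sa}$ outside $A$, and with $\mathbf{Sa}'$ outside $A'$.

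If $|A|\le b$, enlarge $A$ uniformly at random to a $b$-set $\bar A$. Otherwise, let $\bar A$ be a fresh uniform $b$-set. Then $\bar A$ is uniform and independent of $\mathbf a$. Draw $(\mathbf p,\mathcal T)$ independently of everything so far.

In the first experiment, give subset $p_k$ the gradient $a_k$, and let the Byzantine devices be those whose tasks lie in $\bar A$. By permutation invariance, these gradients and this set of devices are jointly independent of $(\mathbf p,\mathcal T)$. If $\mathbf p$ is fixed, this needs no invariance of $\mathbf a$. Deliver $\mathbf y$ on $\mathcal G$, and $\mathbf{Sa}$ otherwise. The conditional law of the delivered messages, given the gradients, the Byzantine set and the permutations, is an attack. The experiment is thus a mixture of instances, apart from the event that (2) fails.

Define the second experiment in the same way from $(\mathbf a',A')$, with the same permutations and the same randomness in the decoder. On $\mathcal G$, both experiments satisfy (2) and produce the same output, while their targets are $\Delta$ apart. Therefore, in one of them, with probability at least $1/4$, (2) holds and the error is at least $\Delta/2$. Some instance in that mixture has the required property. ∎

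## Appendix D: Proof of Lemma 4

Fix $\mathbf y$ and $j$. Let $\varphi$ be the standard Gaussian density, let $\Pi=\pi_\rho^{\otimes n}$, and write $\mathbf n(\omega)=\sum_i\omega_i\mathbf v_i$. Let $\mathbb E_{\mathbf y}$ denote expectation under the posterior law $\varphi(\mathbf y-\mathbf n(\omega))\Pi(d\omega)/\bar\varphi(\mathbf y)$. With $Z_i=\langle\mathbf y-\mathbf n(\omega),\mathbf v_i\rangle$, differentiation gives
$$\langle\mathbf v_j,\nabla\ln\bar\varphi(\mathbf y)\rangle=-\mathbb E_{\mathbf y}Z_j .$$

**A change of measure.** Consider a randomized map $\omega\mapsto\omega'$ that sends $\Pi$ to a measure at most $\Lambda\Pi$. Let $\mathbf w=\mathbf n(\omega')-\mathbf n(\omega)$ be bounded. Then
$$\mathbb E_{\mathbf y}\exp\Big(\langle\mathbf y-\mathbf n(\omega),\mathbf w\rangle-\tfrac12\|\mathbf w\|^2\Big)=\frac{\mathbb E_\Pi\,\varphi(\mathbf y-\mathbf n(\omega'))}{\bar\varphi(\mathbf y)}\le\Lambda .$$
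By Jensen's inequality,
$$\mathbb E_{\mathbf y}\langle\mathbf y-\mathbf n(\omega),\mathbf w\rangle\le\ln\Lambda+\tfrac12\mathbb E_{\mathbf y}\|\mathbf w\|^2.\tag{10}$$
We will also use $\|\mathbf v_i\|\le1$ and the elementary bound
$$\psi(x+x')\le(1+|x'|)^2\psi(x).\tag{11}$$

**A chain of indices.** Let $J$ be the largest $i\le j$ with $\omega_i\ne0$, and let $J=0$ if there is none. Draw independent $r_k$ uniformly from $\{2^k-1,\dots,2^{k+1}-2\}$ for $k\ge0$, and set $j_k=\max\{j-r_k,J\}$. Then $j_0=j$, and $j_k=J$ as soon as $2^k>j$. Hence
$$Z_j=Z_J+\sum_{k:\,2^k\le j}(Z_{j_k}-Z_{j_{k+1}}).\tag{12}$$

For the first term, fix a sign and add $\pm1$ to $\omega_J$ if $J\ge1$. By (11), we can take $\Lambda=4$. Since $\mathbf w=\pm\mathbf v_J$, (10) gives $|\mathbb E_{\mathbf y}Z_J|\le\ln4+\frac12<2$.

For the $k$-th term of the sum, let $\theta=\rho2^k\le1$ and $t=\pm\theta^{-1/2}$. Let $V,V'$ be independent and uniform on $[-1,1]$. If $j_k=J$, leave $\omega$ unchanged. Otherwise, $j_{k+1}<j_k$, and we add $t+V$ to $\omega_{j_k}$ and, if $j_{k+1}\ge1$, add $-t+V'$ to $\omega_{j_{k+1}}$. Averaging over $V$ and $V'$, the vector $\mathbf w$ has mean $t(\mathbf v_{j_k}-\mathbf v_{j_{k+1}})$. Since $j_k-j_{k+1}<3\cdot2^k$, its second moment is at most $3+\frac23$.

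To bound $\Lambda$, distinguish whether zero, one or two coordinates change from zero to nonzero. In each case, $\omega'$ determines these coordinates, because they are its last nonzero coordinates up to $j$. Their values have density at most $(2+|t|)^2\psi\le(9/\theta)\psi$. Each of their positions requires one particular value of $r_k$ or $r_{k+1}$, which has probability at most $2^{-k}$. Relative to $\Pi$, each new coordinate therefore contributes a factor of at most
$$2^{-k}\cdot\frac{9/\theta}{\rho}=\frac9{\theta^2}.$$
In the case of one new coordinate, $\omega_J$ may also be shifted. By (11), this contributes a factor of at most $9/\theta$. Summing over the three cases, we can take
$$\Lambda=1+\frac{81}{\theta^3}+\frac{81}{\theta^4}\le\frac{163}{\theta^4}.$$
Applying (10) with both signs of $t$, and using $\ln(1/\theta)\le\frac32\theta^{-1/4}$, we get
$$|\mathbb E_{\mathbf y}(Z_{j_k}-Z_{j_{k+1}})|\le\sqrt\theta\,\big(7+4\ln(1/\theta)\big)\le13\,\theta^{1/4}.$$
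Substituting into (12) yields $|\mathbb E_{\mathbf y}Z_j|\le2+13/(1-2^{-1/4})<84$. ∎

## Appendix E: Proof of Theorem 1

For a sequence $\mathbf e$, write $\operatorname{av}(\mathbf e)=\frac1N\sum_i\mathbf e_i$ and $\|\mathbf e\|_N^2=\frac1N\sum_i\|\mathbf e_i\|^2$. Each $\mathbf P_s$ preserves $\operatorname{av}$ and does not increase $\|\cdot\|_N$.

Let $\tilde{\mathbf u}^s_i=\mathbf z^s_i$ if $I_s(i)$ is bad, and $\tilde{\mathbf u}^s_i=\mathbf u^s_i$ otherwise. Set $\mathbf e^s=\tilde{\mathbf u}^s-\mathbf z^s$. By (3),
$$\|\mathbf e^s_i\|\le3\max_{j\in I_s(i)}\|\mathbf z^s_j-\mathbf z^s_i\|\le3\sum_{j=i-w_s}^{i+w_s-1}\|\mathbf z^s_{j+1}-\mathbf z^s_j\| .$$
Thus, $\|\mathbf e^s\|_N\le6w_s\sqrt{\mathcal E_s}$, and Lemma 1 gives
$$\big(\mathbb E\|\mathbf e^s\|_N^4\big)^{1/4}\le25\sigma_s.\tag{13}$$

Define $\tilde{\mathbf r}^s=\tilde{\mathbf u}^s-\mathbf P_s\tilde{\mathbf u}^{s-1}$, which equals $\mathbf e^s-\mathbf P_s\mathbf e^{s-1}$. Since $\sigma_{s-1}\le3\sigma_s$, we have $(\mathbb E\|\tilde{\mathbf r}^s\|_N^4)^{1/4}\le100\sigma_s$. By Lemma 2, $\tilde{\mathbf u}^{-K}=\mathbf u^{-K}$, so the averages telescope:
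$$\operatorname{av}(\mathbf u^{-K})+\sum_{s>-K}\operatorname{av}(\tilde{\mathbf r}^s)=\operatorname{av}(\tilde{\mathbf u}^M)=\boldsymbol\mu+\operatorname{av}(\mathbf e^M).\tag{14}$$

Let $\chi_s$ be the fraction of indices $i$ with $\mathbf r^s_i\ne\tilde{\mathbf r}^s_i$. For such an index, one of at most four given blocks of stages $s$ and $s-1$ is bad. By Lemma 2, each is bad with probability at most $\eta_s$. Hence $\mathbb E\chi_s^2\le\mathbb E\chi_s\le4\eta_s$.

For any vector $\mathbf r$, we have $\|\operatorname{clip}_\tau(\mathbf r)-\mathbf r\|=(\|\mathbf r\|-\tau)_+\le\|\mathbf r\|^2/(4\tau)$. Any two clipped vectors are at most $2\tau$ apart. It follows that
$$\frac1N\sum_i\|\operatorname{clip}_{\tau_s}(\mathbf r^s_i)-\tilde{\mathbf r}^s_i\|\le2\tau_s\chi_s+\frac{\|\tilde{\mathbf r}^s\|_N^2}{4\tau_s}.$$
The root mean square of the right-hand side is at most
$$4\tau_s\sqrt{\eta_s}+2500\sigma_s^2/\tau_s=200\sigma_s\eta_s^{1/4}.$$
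Comparing (5) with (14), we obtain
$$\big(\mathbb E\|\hat{\mathbf g}-\boldsymbol\mu\|^2\big)^{1/2}\le25\sigma_M+200\sum_{s=-K+1}^M\sigma_s\eta_s^{1/4}.\tag{15}$$

It remains to bound these terms. Since $m_M>1/(8\alpha)$, we have $\sigma_M\le13(8\alpha)^{3/2}\beta/d$. For $s\ge1$, the numbers $\alpha m_s$ double with $s$ and are at most $1/4$, so
$$\sum_{s=1}^M\sigma_s\eta_s^{1/4}=13\cdot6^{7/4}\,\frac{\alpha^{3/2}\beta}d\sum_{s=1}^M(\alpha m_s)^{1/4}\le C\,\frac{\alpha^{3/2}\beta}d.\tag{16}$$

For $s\le0$, let $\vartheta=\sqrt{4\alpha(1-\alpha)}$. Then $\vartheta^3\le8\alpha^{3/2}$ and $\vartheta\le e^{-(1-2\alpha)^2/2}$. For $w\ge13$, we have $w/4\ge3+w/52$. Moreover, along a doubling sequence, $\sum we^{-\lambda w}\le2\int_0^\infty e^{-\lambda x}dx=2/\lambda$. Therefore,
$$\sum_{s=-K+1}^0\sigma_s\eta_s^{1/4}=\frac\beta d\sum_{s=-K+1}^0w_s\vartheta^{w_s/4}\le\frac{8\alpha^{3/2}\beta}d\cdot\frac{208}{(1-2\alpha)^2}.$$
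Substituting these three bounds into (15) proves (6).

For fixed $\mathbf p$ and $\sigma_s=w_s\beta/(dm_s)$, the deterministic bound in Lemma 1 gives (13). Lemma 2 uses only the randomness of $\mathcal T$, so (15) still holds. Now $\sigma_M\le104\alpha\beta/d$, and the sum in (16) becomes
$$13\cdot6^{7/4}\,\frac{\alpha\beta}d\sum_{s=1}^M(\alpha m_s)^{3/4}\le C\,\frac{\alpha\beta}d .$$
The sum over $s\le0$ is unchanged. This proves the second claim. ∎

## Appendix F: Proof of Theorem 2

We construct the coupling required by Lemma 3. Set
$$\ell=\lceil12/\alpha\rceil\le13/\alpha,\qquad\rho=\frac1{4\ell},\qquad\nu^2=\frac{\beta^2}8,\qquad\Delta=\frac{\nu\rho^{3/2}}{84\sqrt2\,d}.$$

**Step 1: A shift of the mean that changes few messages.** Let $(\mathbf{Dz})_i=z_{i+1}-z_i$. The entries of $\mathbf{Dz}$ sum to zero, and
$$(\mathbf{SDz})_i=(z_{i+d}-z_i)/d.\tag{17}$$
We refer to the cycles of the map $i\mapsto i+d$ on $\mathbb Z_N$ as *orbits*. For a set $\mathcal K$ that meets every orbit, define
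$$q_i=\min\{l\ge0:i+ld\in\mathcal K\},\qquad\mathbf h=\Delta\mathbf 1+d\Delta\,\mathbf{Dq}.\tag{18}$$
The average of $\mathbf h$ is $\Delta$. For $i\notin\mathcal K$, we have $q_{i+d}=q_i-1$. By (17), $\mathbf{Sh}$ therefore vanishes outside $\mathcal K$.

Adding $\mathbf h$ to a shuffled dataset would leave a visible pattern. The remaining steps remove this pattern exactly.

**Step 2: A set $\mathcal K$ with short gaps.** Every orbit has length at least $N/d\ge13/\alpha\ge\ell$. Cut each orbit into runs of between $\ell$ and $2\ell-1$ successive elements. A subset of a run that includes each element independently with probability $1/\ell$ is empty with probability at most $1/e<1/2$. We can thus couple two such subsets so that they are never both empty.

Doing so independently in all runs gives sets $\mathcal K_1$ and $\mathcal K_2$. Each of them, on its own, includes the elements of $\mathbb Z_N$ independently with probability $1/\ell$. Their union $\mathcal K$ meets every run. We condition on $(\mathcal K_1,\mathcal K_2)$ until Step 5.

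A *gap* is a maximal string $k+d,\dots,k+nd$ outside $\mathcal K$, where $k\in\mathcal K$. Its length satisfies $n<4\ell=1/\rho$. For an element $j=k+rd$ of this gap, define
$$\mathbf v_j=\sqrt{\rho/2}\;\mathbf D\mathbf 1_{\{k+d,\,k+2d,\,\dots,\,j\}},$$
and set $\mathbf v_j=\mathbf 0$ for $j\in\mathcal K$. These vectors have three properties.

- The entries of $\mathbf v_j$ sum to zero, and by (17), $\mathbf{Sv}_j$ vanishes outside $\mathcal K\cup\{j\}$.
- Since $\|\mathbf D\mathbf 1_I\|^2\le2|I|$ for every set $I$, the vectors of one gap satisfy the hypothesis of Lemma 4.
- Each $i$ lies in exactly $q_i$ of the sets $\{k+d,\dots,j\}$, so $\sum_j\mathbf v_j=\sqrt{\rho/2}\,\mathbf{Dq}$.

By the last property and the choice of $\Delta$,
$$\mathbf h=\Delta\mathbf 1+\zeta\sum_j\mathbf v_j,\qquad\zeta\triangleq\nu\rho/84.\tag{19}$$

**Step 3: Smoothing.** Draw independently $\mathbf a\sim\mathcal N(\mathbf 0,\nu^2\mathbf I)$ and, for every $j\in\mathbb Z_N$, variables $\omega_j\sim\pi_\rho$ and $U_j$ uniform on $[0,1]$. Let $\phi$ be the density of
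$$\mathbf w_0=\mathbf a+\nu\sum_j\omega_j\mathbf v_j .$$
We claim that
$$\phi(\mathbf w+\zeta\mathbf v_j)\ge e^{-\rho}\phi(\mathbf w)\ge(1-\rho)\phi(\mathbf w)\qquad\text{for all }\mathbf w\text{ and }j.\tag{20}$$
If the sum in $\mathbf w_0$ is restricted to the gap of $j$, this follows from Lemma 4 after scaling by $\nu$. The inequality is preserved under convolution with the terms of the other gaps. It also holds for every translate of $\phi$.

**Step 4: Translating the law by rare moves.** Starting from $\mathbf w=\mathbf w_0$, process the indices $j\notin\mathcal K$ one at a time. Suppose that the current density $\phi_{\rm old}$ of $\mathbf w$ is a translate of $\phi$, and let $\phi_{\rm new}=\phi_{\rm old}(\cdot+\zeta\mathbf v_j)$. Keep $\mathbf w$ if
$$U_j\ge1-\phi_{\rm new}(\mathbf w)/\phi_{\rm old}(\mathbf w).$$
Otherwise, redraw it on the line $\mathbf w+\mathbb R\mathbf v_j$ with density proportional to $(\phi_{\rm new}-\phi_{\rm old})_+$.

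The two densities have the same integral over each such line. Hence this is the usual maximal coupling on each line, and the new vector has density exactly $\phi_{\rm new}$. By (20), a move occurs only if $U_j<\rho$.

At the end, $\mathbf w$ has the law of $\mathbf w_0-\zeta\sum_j\mathbf v_j$. By (19), $\mathbf w+\mathbf h$ has the law of $\mathbf w_0+\Delta\mathbf 1$. Sampling from the conditional law of the summands given their sum, we can therefore write
$$\mathbf w+\mathbf h=\mathbf a'+\nu\sum_j\omega'_j\mathbf v_j,$$
where $\mathbf a'\sim\mathcal N(\Delta\mathbf 1,\nu^2\mathbf I)$ and the variables $\omega'_j\sim\pi_\rho$, $j\in\mathbb Z_N$, are mutually independent. Their joint law does not depend on $(\mathcal K_1,\mathcal K_2)$.

**Step 5: Checking the conditions.** Define
$$A=\mathcal K_1\cup\{j:\omega_j\ne0\}\cup\{j:U_j<\rho\},\qquad A'=\mathcal K_2\cup\{j:\omega'_j\ne0\}.$$
Then $A$ is independent of $\mathbf a$, and $A'$ is independent of $\mathbf a'$. Each set includes the elements of $\mathbb Z_N$ independently, with a common probability of at most $1/\ell+2\rho\le\alpha/8$. All four laws are thus permutation-invariant.

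By construction, $\mathbf a'-\mathbf a$ equals $\mathbf h$ plus a linear combination of vectors $\mathbf v_j$ with $j\in A\cup A'$. Since $\mathcal K\subseteq A\cup A'$, conditions 2 and 3 of Lemma 3 always hold. By Markov's inequality, each of the four requirements in condition 1 fails with probability at most $1/8$. Lemma 3 therefore applies, and $\rho\ge\alpha/52$ gives $\Delta^2/4\ge c\alpha^3\beta^2/d^2$. ∎

## Appendix G: Proof of Theorem 3

(a) Let $n=\lfloor b/d\rfloor\ge b/(2d)$. In the first experiment, $n$ uniformly chosen subsets have the scalar gradient $\beta\sqrt{N/n}$, the others have gradient zero, and all devices act honestly. Then (2) holds and $\mu^2=n\beta^2/N\ge\alpha\beta^2/(2d)$. The vector $\mathbf Y$ of messages, labeled by device, is independent of $\mathbf p$ and has at most $nd\le b$ nonzero entries.

In the second experiment, all gradients are zero. The adversary draws $\mathbf Y$ from the same law in advance, corrupts $b$ devices that include its support, and sends $\mathbf Y$.

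The pair $(\mathbf Y,\mathbf p)$ has the same law in both experiments. The two mean squared errors of an index-blind decoder therefore sum to at least half the squared distance between the targets, that is, at least $\alpha\beta^2/(4d)$. This proves the bound. For $d=1$, the vector $\mathbf Y$ is independent of $(\mathbf p,\mathcal T)$ in both experiments, so the argument covers all decoders.

(b) Let $\Delta^2=\alpha^2\beta^2/(32d^2)$. Take $\mathbf a=\mathbf 0$, $A'=\emptyset$, and a uniform $b$-set $A$. There are at most $d$ orbits, each of length at least $N/d$. Hence $A$ misses some orbit with probability at most $de^{-b/d}\le1/4$. In that case, set $\mathbf q=\mathbf a'=\mathbf 0$. Otherwise, let $\mathbf a'=\mathbf h$ as in (18), with $\mathcal K=A$.

For $l\ge1$, the event $q_i\ge l$ requires $l$ distinct given tasks to lie outside $A$. Thus,
$$\mathbb Eq_i^2\le\sum_{l\ge1}(2l-1)(1-\alpha)^l\le2/\alpha^2 .$$
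The expected heterogeneity of $\mathbf a'$ is then at most $4d^2\Delta^2\cdot2/\alpha^2=\beta^2/4$, so (2) fails with probability at most $1/4$. Lemma 3 with fixed $\mathbf p$ gives $R_{\rm fix}\ge\Delta^2/16$. ∎

## Appendix H: Proof of Theorem 4

Condition on the past, and let $\mathcal C$ be the operator that keeps the selected coordinates and scales them by $1+\delta$. Then $\mathbb E\,\mathcal C(\boldsymbol\mu)=\boldsymbol\mu$ and $\mathbb E\|\mathcal C(\boldsymbol\mu)\|^2=(1+\delta)\|\boldsymbol\mu\|^2$.

Restricting the gradients to a set of coordinates preserves (2). Applying Theorem 1 conditionally on this set gives
$$\hat{\mathbf g}^t=\mathcal C(\boldsymbol\mu)+\mathbf e,\qquad\mathbb E\|\mathbf e\|^2\le\varepsilon\triangleq(1+\delta)^2\varepsilon_{\rm MID}.$$
Since $\nabla F(\mathbf x^t)=N\boldsymbol\mu$, smoothness and Young's inequality yield
$$\begin{aligned}\mathbb EF(\mathbf x^{t+1})-F(\mathbf x^t)&\le-\gamma N\|\boldsymbol\mu\|^2+\frac{\gamma N}2\big(\|\boldsymbol\mu\|^2+\varepsilon\big)+L\gamma^2\big((1+\delta)\|\boldsymbol\mu\|^2+\varepsilon\big)\\&\le-\frac{\gamma}{4N}\|\nabla F(\mathbf x^t)\|^2+\frac{3\gamma N}4\varepsilon,\end{aligned}$$
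where the second line uses $L\gamma(1+\delta)\le N/4$. Taking full expectations, summing over $t$ and applying Assumption 3 gives (7). ∎
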